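# A threshold theorem for overlapping tomography of quantum detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping tomography efficiently estimates the few-qubit reductions of a noisy $N$-qubit measurement. We ask when these data determine the measurement itself. No parametric noise model is used. We assume only that each qubit is misread with probability at most $p$ and has cross-talk with at most $\Delta$ others. For stochastic readout noise there is a threshold at $p=\Theta(\Delta^{-2})$. If $p\le 1/(80\Delta^2)$, reductions to $O(\Delta^2\log(N/\epsilon))$ qubits determine the detector to worst-case distance $\epsilon$. It can then be learned from polynomially many product inputs. Given the cross-talk graph, it can also be reconstructed and inverted in polynomial time. If $p\ge 2600/\Delta^2$ and $\Delta\ge64$, two detectors can agree on every set of $N/(\Delta^2\log_2N)$ qubits and be almost perfectly distinguishable. Reconstruction in diamond norm extends to arbitrary coherent detectors for $p\lesssim\Delta^{-6}$ and to arbitrary noise channels for $p\lesssim\Delta^{-4}$, in any geometry and with environments of any dimension. As $p\to0$, the exponent in the sample complexity tends to its optimal value 2.

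## I. Introduction

Readout is a major source of error in quantum processors, and errors on different qubits are correlated. Tomography of an unstructured $N$-qubit detector needs exponentially many experiments [1]. In practice one therefore fits a model, such as a continuous-time Markov process [2], the clusters and neighbours (CN) model [3], or a tensor network [4].

Tuziemski et al. [5], building on Ref. [6], showed that Quantum Detector Overlapping Tomography (QDOT) estimates all $k$-qubit reduced POVMs from $e^{O(k)}\log N$ circuits. That guarantee is local. To pass to the whole device they use heuristic clustering and benchmarks, and their bound on global coherence assumes a tensor product of blocks. This leaves open whether a model that reproduces the reduced POVMs must be close to the true detector.

Known local-to-global theorems need further structure. They cover Pauli noise forming a Markov random field [7], shallow unitary circuits [8], local Lindbladians with adjustable evolution time [9], and mixed states with a locally reversible preparation [10]. The closest result is that of Liu and Wild [11]. They reconstruct the Choi state of a one-dimensional channel in trace norm, assuming exponential decay of conditional mutual information. They leave the diamond norm and higher dimensions open. Some hypothesis is needed, since short-range processes can generate distributions that differ only globally [12].

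Here we show that, for noise of finite range, a small single-qubit error rate is enough. The required rate does not depend on $N$, so a typical shot may contain extensively many errors. For stochastic readout noise and for Pauli noise we find this rate up to an absolute constant. For weak noise of finite range, we also obtain the diamond-norm guarantee in arbitrary geometry asked for in Ref. [11].

Our combinatorial tool is a version of the 2-tree expansion of Liu, Wang, Yin, Zhang and Zhou [13]. They used it to count solutions of constraint satisfaction problems when $p\Delta^2\lesssim1$; 2-trees go back to Alon [14]. We also adapt Dobrushin's induction for polymer models (see Ref. [15]) and the nested-commutator expansion for spin systems [16]. The new steps are to expand noncommuting maps rather than probabilities, and to show that local estimation errors only add up, although the factors that carry them have exponentially large products of norms.

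We first fix the setting.

### 1. Basic definitions

A detector is a POVM $M=\{M_x\}_{x\in\{0,1\}^N}$. The ideal detector $P$ has effects $|x\rangle\langle x|$. For $A\subseteq[N]$ with complement $\bar A$, put
$$M[x_A]=\sum_{x_{\bar A}}M_x,\qquad M^A_{x_A}=2^{-|\bar A|}\operatorname{tr}_{\bar A}M[x_A].$$
The first is an operator on all $N$ qubits. The second is the reduced POVM of Ref. [5].

We identify a family of operators $\Psi=(\Psi_x)$ with the map $\rho\mapsto\sum_x\operatorname{tr}(\Psi_x\rho)|x\rangle\langle x|$ and write $\|\Psi\|$ for its diamond norm. The operator norm is $\|\cdot\|_\infty$. The worst-case distance $d_{\rm WC}(M,M')$ is the largest total variation distance between the two outcome distributions, over all input states. It is at most $\frac12\|M-M'\|$.

A detector is *stochastic* if $M_x=\sum_y\Lambda_{x|y}|y\rangle\langle y|$ for a noise matrix $\Lambda$. For diagonal families the diamond norm is the largest $\ell_1$ norm of a column of the matrix, which we also denote by $\|\cdot\|$.

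One QDOT shot prepares each qubit in an independent, uniformly random Pauli eigenstate and records the outcome. As in Ref. [5], preparation is assumed ideal.

### 2. Cross-talk graph and error rate

Let $G$ be a graph on $[N]$ with degrees at most $\Delta$, where $\Delta\ge2$. Write $A^+$ for $A$ together with its neighbours, and $\partial A=A^+\setminus A$. Two sets are *separated* if they are disjoint and no edge joins them.

**Definition 1.** $G$ is a *cross-talk graph* of $M$ if the following holds for all separated $A,B$. There are disjoint sets $A'\supseteq A$ and $B'\supseteq B$ such that every $M[x_A]$ acts only on $A'$, every $M[x_B]$ acts only on $B'$, and
$$M[x_Ax_B]=M[x_A]\,M[x_B].$$
$M$ has *error rate* at most $p$ if any qubit prepared in $|0\rangle$ or $|1\rangle$ is misread with probability at most $p$, whatever the state of the other qubits.

Taking $B$ to be a single qubit shows that $M[x_A]$ acts only on $A^+$. Adding edges to a cross-talk graph gives another one.

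For example, let the readout be any circuit of channels acting on the qubits and on environment systems of any dimension, with the environment initially in a product state. Joining two qubits whenever their backward light cones intersect gives a cross-talk graph. The CN model is a special case. Definition 1 imposes no conditional independence.

### 3. Noise channels

For an $N$-qubit channel $\Phi$, the reduced channel $\Phi^A$ feeds the maximally mixed state into $\bar A$ and discards the output on $\bar A$. A cross-talk graph is defined as above, with $\Phi^\dagger(O_A)$ for arbitrary operators $O_A$ in place of $M[x_A]$. The error rate is at most $p$ if a Bell pair between any one qubit and a reference fails the Bell test after $\Phi$ with probability at most $p$, whatever the state of the other qubits.

## II. Results

All upper bounds are expressed through one parameter:
$$\theta=\begin{cases}40\,p\,\Delta^2&\text{for stochastic detectors and Pauli channels,}\\ 140\sqrt p\,\Delta^2&\text{for arbitrary channels,}\\ 30\sqrt p\,\Delta^3&\text{for arbitrary detectors.}\end{cases}\tag{1}$$
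We say that the noise is *below threshold* if $\theta\le\frac12$.

### A. Reduced POVMs determine the detector

**Theorem 1.** *Let $M,M'$ have cross-talk graph $G$ and error rate at most $p$, below threshold. Let $\ell\ge0$ be an integer. Suppose that $\|M^A-M'^A\|\le\zeta$ for every connected set $A$ of at most $\Delta^2\ell+1$ qubits. Then*
$$d_{\rm WC}(M,M')\le2E,\qquad E:=N\left[(80\Delta^2)^\ell\zeta+\theta^{\ell+1}\right].\tag{2}$$

A fitted model in this class can therefore be validated on sets of logarithmic size. It then reproduces the full outcome distribution for every input, including entangled ones.

Taking $M'$ to be the diagonal part of $M$, which has the same graph and no larger error rate, bounds the global coherence strength of Ref. [5] by local coherences. No tensor product assumption is needed.

### B. Efficient reconstruction

**Theorem 2.** *Let $M$ be below threshold, let $\epsilon,\delta\in(0,\frac12]$, and put $\gamma=10\Delta^2/\ln(1/\theta)$. With*
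$$n=O\!\left((8N/\epsilon)^{2+\gamma}\ln(N/\delta)\right)\tag{3}$$
*QDOT shots, the following hold with probability at least $1-\delta$.*

*(a) Given $G$, one can compute a model $\hat M$ with $\|\hat M-M\|\le\epsilon$. For fixed $\Delta$, the running time is polynomial in $N$, $1/\epsilon$ and $\ln(1/\delta)$.*

*(b) Without knowing $G$, one can find a POVM $M'$ with $d_{\rm WC}(M,M')\le\epsilon$. Here $\theta$, $\gamma$ and the threshold condition are evaluated at degree $2\Delta$, and no time bound is claimed.*

The model in (a) is an ordered product of $N$ linear corrections applied to $P$. Each is a sum of polynomially many explicit terms acting on $O(\Delta^2\log(N/\epsilon))$ qubits. Its effects need not be exactly positive.

### C. Error mitigation

Closeness of $\hat\Lambda$ to $\Lambda$ does not by itself justify inverting $\hat\Lambda$, because $\|\Lambda^{-1}\|$ is typically exponential in $N$. The reconstruction satisfies a stronger, relative bound.

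**Theorem 3.** *For a stochastic detector, the matrix $\hat\Lambda$ produced in Theorem 2(a) satisfies*
$$\|\hat\Lambda^{-1}\Lambda-1\|\le\epsilon.$$
*In expected polynomial time, an outcome $x$ can be converted into a random string $x'$ and a weight $w$ with $|w|\le2e^{20pN}$. For every input state and every $f:\{0,1\}^N\to[-1,1]$, the mean of $wf(x')$ is within $\epsilon$ of the noiseless mean of $f$.*

An overhead of this form already occurs for independent flips, where $\|\Lambda^{-1}\|=(1-2p)^{-N}$. Theorem 3 extends the quasiprobability method of Ref. [2] to noise with no assumed generator. Unlike twirled mitigation [17], it needs no change to the measured circuits.

### D. Cross-talk in noise channels

**Theorem 4.** *Let a channel $\Phi$ with known cross-talk graph be below threshold. Perform the number of shots in Eq. (3), with random Pauli eigenstates as inputs and random single-qubit Pauli measurements. For fixed $\Delta$, one can compute in polynomial time a linear map $\hat\Phi$ such that, with probability at least $1-\delta$,*
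$$\|\hat\Phi-\Phi\|\le\epsilon,\qquad\|\hat\Phi^{-1}\circ\Phi-\mathrm{id}\|\le\epsilon.$$

### E. Failure above the threshold

**Theorem 5.** *Fix $\Delta\ge64$ and let $N$ be sufficiently large.*

*(a) There are two stochastic detectors, with a common cross-talk graph of degree at most $\Delta$ and error rate at most $2600/\Delta^2$, whose reduced POVMs coincide on every set of at most $N/(\Delta^2\log_2N)$ qubits. Their worst-case distance is at least $1-1/N$.*

*(b) At error rate $4/\Delta$, every protocol that learns stochastic detectors to diamond distance $1/5$ with probability $2/3$ needs more than $2^{N/\Delta}$ uses, even when the graph is known.*

*(c) Fix $p>0$ and $\epsilon\le1/50$. Learning detectors of error rate at most $p$ to diamond distance $\epsilon$ with probability $2/3$ needs $\Omega(N^2/\epsilon^2)$ shots, even without cross-talk. This holds for adaptive protocols with entangled inputs and no quantum memory between shots.*

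The detectors in (a) and (b) add an input-independent random string to the outcome, so they give the same bounds for Pauli channels. Theorems 1 and 5(a) together place the threshold at $p=\Theta(\Delta^{-2})$. Across it, the size of the reductions required jumps from logarithmic to almost linear in $N$.

## III. Discussion

Below a constant error rate, overlapping tomography characterizes finite-range readout noise completely. The threshold has the same order as that of the counting Lovász local lemma [13]. In the example of Theorem 5(a), it marks the point where chains of errors percolate and can carry information that no local test detects.

Several questions remain open. For coherent detectors we locate the threshold only between the orders $\Delta^{-6}$ and $\Delta^{-2}$, and for general channels between $\Delta^{-4}$ and $\Delta^{-2}$. For $\Delta^{-2}\ll p\ll\Delta^{-1}$, we do not know whether nonlocal processing of polynomially many shots can learn a stochastic detector. We give neither an efficient algorithm for an unknown graph nor an efficient sampler for the reconstructed noise. Finally, the theorems assume exactly finite range, and their constants are too conservative to cover the experiments of Ref. [5].

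## IV. Methods

### 1. Tree expansion

A *2-tree* is an independent set $T$ of $G$ that becomes connected when vertices at distance two are joined. In a graph of degree at most $d$, a vertex lies in at most $(ed)^{t-1}$ connected sets of size $t$ [18]. Hence
$$\#\{\text{2-trees of size }t\text{ containing a given vertex}\}\le(e\Delta^2)^{t-1}.\tag{4}$$
For a vector-valued set function $B\mapsto Z_B$ and disjoint sets $T,B$, define
$$D_TZ(B)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}Z_{B\cup U}.$$

**Lemma 1** (after Ref. [13]). *For $v\in A\subseteq[N]$ there is a family $\mathcal T(A,v)$ of pairs $\tau=(T,S)$, determined by $G$, such that for every set function $Z$,*
$$Z_A-Z_{A\setminus v}=\sum_{\tau\in\mathcal T(A,v)}D_TZ\big((S\setminus T)\cup(A\setminus S^+)\big).\tag{5}$$
*Each $T$ is a 2-tree containing $v$ and occurs at most once. Each $S$ is connected, with $T\subseteq S\subseteq A\cap T^+$ and $|S^+|\le\Delta^2|T|+1$.*

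*Proof.* Associate with a triple $(T,S,X)$ the term $D_TZ(B)$, where $B=A\setminus(T\cup X)$. Start from $(\{v\},A\cap\{v\}^+,\emptyset)$, whose term is the left side of Eq. (5).

While $(A\cap\partial S)\setminus X$ is nonempty, take its smallest element $u$ and split
$$D_TZ(B)=D_TZ(B\setminus u)+D_{T\cup u}Z(B\setminus u).$$
In the first branch, add $u$ to $X$. In the second, add $u$ to $T$ and add $(A\cap\{u\}^+)\setminus X$ to $S$.

Throughout, $S$ is connected, $T\subseteq S\subseteq A\cap T^+\subseteq S\cup X$, and $X\subseteq A\cap\partial S$. Each chosen $u$ is therefore at distance exactly two from $T$, so $T$ remains a 2-tree. At termination $X=A\cap\partial S$, which gives the term in Eq. (5). Two different leaves disagree on whether $u\in T$, where $u$ is the vertex at which they branch.

Finally, a ball of radius two has at most $\Delta^2+1$ vertices, and each new centre lies in an earlier ball. This bounds $|S^+|$. ∎

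### 2. The reconstruction bound

**Proposition 1.** *Let $M$ be below threshold, $k=\Delta^2\ell+1$ and $\zeta\le\frac12$. Suppose we are given maps $\hat M^A$ with $\|\hat M^A-M^A\|\le\zeta$ for all connected $A$ with $|A|\le k$. From these maps, $G$ and $\ell$ alone, one can compute in $\mathrm{poly}(N)e^{O(\Delta^2\ell)}$ arithmetic operations a model with*
$$\|\hat M-M\|\le e^E-1.$$
*For a stochastic detector, $\Lambda$ is invertible and the model has the form $\hat\Lambda=(1+\hat K_N)\cdots(1+\hat K_1)$, with*
$$\|\Lambda^{-1}\hat\Lambda-1\|\le e^E-1.\tag{6}$$
*Both conclusions also hold for channels, with $\Phi$ in place of $M$ and $\Lambda$.*

Appendix A proves this for stochastic detectors and channels. Appendix B treats coherent detectors, where the argument based on inverting the noise is unavailable. Appendices C and D prove the theorems.

## Appendix A: Stochastic detectors and channels

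### 1. Local weights

For a stochastic detector, let $Z_A$ be the stochastic matrix that sends $y$ to $(x_A,y_{\bar A})$, where $x\sim\Lambda_{\cdot|y}$. Let $\mathcal A(S)$ be the algebra of matrices that act only on the bits in $S^+$ and change only those in $S$.

For a channel, let $Z_A=\Phi^A\otimes\mathrm{id}$, and let $\mathcal A(S)$ be the algebra of superoperators acting on $S$.

In both cases $Z_\emptyset=1$, $Z_{[N]}$ is the full noise, and $Z_A\in\mathcal A(A)$. For separated $A,B$, the algebras $\mathcal A(A)$ and $\mathcal A(B)$ commute, and Definition 1 gives $Z_{A\cup B}=Z_AZ_B$. Equation (5) becomes
$$Z_A=Z_{A\setminus v}+\sum_{\tau\in\mathcal T(A,v)}W_\tau Z_{A\setminus S^+},\qquad W_\tau:=D_TZ(S\setminus T)\in\mathcal A(S).\tag{A1}$$

**Lemma 2.** *Below threshold, $\|W_\tau\|\le\eta^{|T|}$. Here $\eta=2p$ for stochastic detectors and Pauli channels, and $\eta=7\sqrt p$ for arbitrary channels.*

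*Proof.* For a stochastic detector, column $y$ of $W_\tau$ is
$$\mathbb E_{x\sim\Lambda_{\cdot|y}}\Big[\bigotimes_{v\in T}(\delta_{x_v}-\delta_{y_v})\otimes\delta_{x_{S\setminus T}}\otimes\delta_{y_{\bar S}}\Big].$$
The integrand has norm at most $2^{|T|}$ and vanishes unless every qubit of $T$ is misread. Since $T$ is an independent set, this has probability at most $p^{|T|}$. The same argument applies to a Pauli channel, with factors $\sigma_v(\cdot)\sigma_v-\mathrm{id}$.

For an arbitrary channel, expand a Stinespring isometry as $V=\sum_\sigma\sigma\otimes V_\sigma$, over Pauli strings $\sigma$ on $T$. Suppose that the inputs in $T$ are halves of Bell pairs, which are measured in the Bell basis after $\Phi$. The effect of outcome $\sigma$ on the remaining inputs is $V_\sigma^\dagger V_\sigma$. By the cross-talk condition it is a product of one effect for each $v\in T$. Hence $\|V_\sigma\|_\infty^2\le p^{|\sigma|}$, where $|\sigma|$ is the Pauli weight.

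Reducing qubit $v$ replaces $\sigma_v(\cdot)\sigma'_v$ by $\delta_{\sigma_v\sigma'_v}\mathrm{id}$. Therefore
$$W_\tau=\sum_{\sigma,\sigma'}\mathcal E_{\sigma\sigma'}\otimes\bigotimes_{v\in T}\big[\sigma_v(\cdot)\sigma'_v-\delta_{\sigma_v\sigma'_v}\mathrm{id}\big].$$
Here $\mathcal E_{\sigma\sigma'}$ is the reduction of $V_\sigma(\cdot)V_{\sigma'}^\dagger$ to $S\setminus T$, and has norm at most $p^{(|\sigma|+|\sigma'|)/2}$.

At each site, the pair $(I,I)$ contributes zero. The six pairs with one identity contribute $\sqrt p$ each, the six other unequal pairs $p$ each, and the three equal pairs $2p$ each. The total is $6\sqrt p+12p\le7\sqrt p$. ∎

In all these cases $\theta=20\eta\Delta^2$, so $\eta\Delta^2\le1/40$.

### 2. Factorization

Fix $\tau\in\mathcal T(A,v)$. List the elements of $(A\cap S^+)\setminus v$ in increasing order as $u_1,\dots,u_m$, so that $m\le\Delta^2|T|$. Put $A_1=A\setminus v$ and $A_{j+1}=A_j\setminus u_j$. Define recursively
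$$K_{A,v}=\sum_{\tau\in\mathcal T(A,v)}W_\tau\,(1+K_{A_m,u_m})^{-1}\cdots(1+K_{A_1,u_1})^{-1}.\tag{A2}$$
Expand every inverse as a formal geometric series, without collecting terms. This gives
$$K_{A,v}=\sum_{\omega\in\Omega(A,v)}\pm W_\omega,$$
where $\omega=\tau_1\cdots\tau_r$ is a nonempty word and $W_\omega=W_{\tau_1}\cdots W_{\tau_r}$. Put $|\omega|=\sum_i|T_i|$ and $S_\omega=\bigcup_iS_i$, so that $v\in S_\omega$. The signed list $\Omega(A,v)$ does not depend on the noise.

**Lemma 3.** *With $s=1/(10\Delta^2)$,*
$$\sum_{\omega\in\Omega(A,v)}s^{|\omega|}\le\frac1{2\Delta^2}.\tag{A3}$$
*Every $Z_A$ is invertible, and*
$$Z_A=(1+K_{A,v})Z_{A\setminus v}=Z_{A\setminus v}(1+K'_{A,v}),\qquad\|K_{A,v}\|,\|K'_{A,v}\|\le5\eta.$$

*Proof.* We use induction on $|A|$. By the induction hypothesis, the inverses in Eq. (A2) multiply the weighted count by at most $(1-\frac1{2\Delta^2})^{-\Delta^2|T|}\le2^{|T|}$. By Eq. (4), the left side of Eq. (A3) is then at most
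$$\sum_{t\ge1}(e\Delta^2)^{t-1}(2s)^t=\frac{2s}{1-e/5}\le\frac1{2\Delta^2}.$$
Since $\eta\le s$, all series converge absolutely, and $\|K_{A,v}\|\le(\eta/s)/(2\Delta^2)=5\eta<1$.

By induction, the product of inverses in Eq. (A2) telescopes to $Z_{A\setminus S^+}Z_{A\setminus v}^{-1}$. Equation (A1) now gives the first factorization, and hence invertibility. Since $W_\tau$ commutes with $Z_{A\setminus S^+}$, the same proof with all products reversed gives the second. ∎

### 3. Proof of Proposition 1

Let $|T|\le\ell$. Then $S^+$ is connected and has at most $k$ elements. Each $Z_B$ with $B\subseteq S$ is obtained from the reduction to $S^+$ by a linear contraction. For a detector, this takes diagonal entries and sums out the outcomes outside $B$. For a channel, it is a further reduction. Applying the same operations to the estimate on $S^+$ gives $\hat W_\tau\in\mathcal A(S)$ with
$$\|\hat W_\tau-W_\tau\|\le2^{|T|}\zeta,\qquad\|\hat W_\tau\|\le2^{|T|}.$$
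Telescoping gives $\|\hat W_\omega-W_\omega\|\le|\omega|2^{|\omega|}\zeta\le4^{|\omega|}\zeta$ for $|\omega|\le\ell$.

Set $\hat W_\omega=0$ for $|\omega|>\ell$. Define
$$K_v=K_{[v],v},\qquad\hat K_v=\sum_{\omega\in\Omega([v],v)}\pm\hat W_\omega,\qquad\hat Z_v=(1+\hat K_v)\cdots(1+\hat K_1).$$
The output is $\hat Z_N$. By Eq. (A3), each $\hat K_v$ has at most $(10\Delta^2)^\ell$ nonzero terms. They are enumerated by running the recursion with budget $\ell$. Each acts within $S_\omega^+$, and $|S_\omega^+|\le\frac54\Delta^2|\omega|$. This gives the running time.

The key estimate is
$$\|Z_{[v]}^{-1}\,O\,Z_{[v-1]}\|\le2^{|\omega|}\|O\|\qquad\text{for }\omega\in\Omega([v],v),\ O\in\mathcal A(S_\omega).\tag{A4}$$
To prove it, put $B=[v]\setminus S_\omega^+\subseteq[v-1]$. Since $O$ commutes with $Z_B$,
$$Z_{[v]}^{-1}OZ_{[v-1]}=(Z_{[v]}^{-1}Z_B)\,O\,(Z_B^{-1}Z_{[v-1]}).$$
By Lemma 3, each bracket is a product of at most $|S_\omega^+|$ factors $(1+K')^{\pm1}$. The product of their norms is at most
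$$(1-5\eta)^{-\frac52\Delta^2|\omega|}\le\left(1-\tfrac{25}2\eta\Delta^2\right)^{-|\omega|}\le2^{|\omega|}.$$

Now let $Y_v=Z_{[v]}^{-1}(\hat K_v-K_v)Z_{[v-1]}$. Equations (A3) and (A4) give
$$\|Y_v\|\le\sum_{|\omega|\le\ell}8^{|\omega|}\zeta+\sum_{|\omega|>\ell}(2\eta)^{|\omega|}\le(80\Delta^2)^\ell\zeta+\theta^{\ell+1}=\frac EN.$$
Also,
$$Z_{[v]}^{-1}\hat Z_v=(1+Y_v)\,Z_{[v-1]}^{-1}\hat Z_{v-1}.$$
Multiplying over $v$ proves Eq. (6). Since $\|Z_{[N]}\|=1$, the additive bound follows. ∎

The same sum over words bounds $\|\hat K_v-K_v\|$, so
$$\|\hat K_v\|\le5\eta+E/N.\tag{A5}$$

## Appendix B: Coherent detectors

Here we work with linear operations on detectors. Put $\eta=5\sqrt p$, so that $\theta=6\eta\Delta^3$ and $\eta\Delta^3\le1/12$.

### 1. Local weights

Families $(\Psi_x)$ form the space $\mathcal V=\bigotimes_j\mathcal V_j$, where $\mathcal V_j$ consists of pairs $(\Psi_0,\Psi_1)$ of $2\times2$ matrices. Operators on $\mathcal V$ carry the norm induced by the diamond norm.

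Let $e_b\in\mathcal V_j$ have $|b\rangle\langle b|$ in position $b$ and zero in the other position. Let $f_b(\Psi)=\langle b|\Psi_0+\Psi_1|b\rangle$, which feeds in $|b\rangle$ and discards the outcome. Then $f_b(e_{b'})=\delta_{bb'}$. For a string $z$, write $e_z$ and $f_z$ for the tensor products.

The operation $r_j=e_0f_0+e_1f_1$ measures qubit $j$ ideally, passes it to the device, and reports the ideal result in place of the device's. Both $f_b$ and $r_j$ are contractions, and $f_br_j=f_b$ at site $j$. Define
$$Z_A=\Big(\prod_{j\notin A}r_j\Big)M,$$
so that $Z_\emptyset=P$ and $Z_{[N]}=M$.

For $\tau=(T,S)$, $B\subseteq S$ and $z\in\{0,1\}^{\partial S}$, define families on $S$ by
$$Z_B^z=\Big(\prod_{j\in S\setminus B}r_j\Big)f_zM^{S^+},\qquad w_\tau^z=D_TZ^z(S\setminus T)=\prod_{v\in T}(1-r_v)\,Z_S^z.\tag{B1}$$

**Lemma 4.** $\|w_\tau^z\|\le\eta^{|T|}$.

*Proof.* Write $R=Z_S^z$, which is a POVM on $S$, and $\Gamma=S\setminus T$. For $a,b,c\in\{0,1\}^T$, let $\Pi_a=|a\rangle\langle a|_T$ and $R_c=\sum_{x_\Gamma}R_{cx_\Gamma}$. Put
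$$\mathcal E_{abc}(\rho)=\sum_{x_\Gamma}\operatorname{tr}(\Pi_aR_{cx_\Gamma}\Pi_b\,\rho)\,|x_\Gamma\rangle\langle x_\Gamma|.$$
Then
$$w_\tau^z(\rho)=\sum_{a,b,c}\mathcal E_{abc}(\rho)\otimes\bigotimes_{v\in T}\big(|c_v\rangle\langle c_v|-\delta_{a_vb_v}|a_v\rangle\langle a_v|\big).$$
The map $\mathcal E_{abc}$ is a partial trace of $V\Pi_b(\cdot)\Pi_aV^\dagger$, for some $V$ with $V^\dagger V=R_c$. Hence
$$\|\mathcal E_{abc}\|^2\le\|\Pi_aR_c\Pi_a\|_\infty\,\|\Pi_bR_c\Pi_b\|_\infty.$$
The operator $R_c$ is the compression to $|z\rangle$ of $\prod_{v\in T}M[x_v=c_v]$. Each factor acts trivially on the other qubits of $T$. The error-rate condition therefore gives $\|\Pi_aR_c\Pi_a\|_\infty\le p^{|a\oplus c|}$.

At each site, patterns with $a_v=b_v=c_v$ contribute zero. The two patterns with $a_v=b_v\ne c_v$ contribute $2p$ each. The four with $a_v\ne b_v$ contribute $\sqrt p$ each. The total is $4\sqrt p+4p\le\eta$. ∎

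### 2. Factorization

Given any families $w^z$ on $S$, define the *insertion*
$$W=\sum_{z\in\{0,1\}^{\partial S}}(w^zf_{0_S})_S\otimes(e_zf_z)_{\partial S}\otimes\mathrm{id}.\tag{B2}$$
The map $W\Psi$ measures $\partial S$ and, on outcome $z$, applies the tensor product of $w^z$ and $(f_{0_S}\otimes f_z)\Psi$. Thus $\|W\|\le\max_z\|w^z\|$.

Insertions on separated sets commute. Indeed, they overlap only on common boundary sites, where both act through the commuting projections $e_bf_b$.

Let $W_\tau$ be the insertion of $w_\tau^z$, for $\tau\in\mathcal T(A,v)$, and let $C=A\setminus S^+$. For $B\subseteq S$, Definition 1 factorizes the effects on $B\cup C$. Those on $B$ act within $S^+$, and those on $C$ act outside $S$. Consequently
$$Z_{B\cup C}=\sum_zZ_B^z\otimes e_z\otimes Y^z,$$
where $Y^z=(f_{0_S}\otimes f_z)Z_C$ does not depend on $B$. Since $f_br_j=f_b$, we also have $Y^z=(f_{0_S}\otimes f_z)Z_{A\setminus v}$. The term $\tau$ of Eq. (5) therefore equals $W_\tau Z_{A\setminus v}$.

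Writing $\mathcal T_v=\mathcal T([v],v)$ and $K_v=\sum_{\tau\in\mathcal T_v}W_\tau$, we obtain
$$M=(1+K_N)\cdots(1+K_1)P.\tag{B3}$$
By Eq. (B1), $f_0$ applied at $v$ annihilates $w_\tau^z$ for every $\tau\in\mathcal T_v$. Hence
$$WK_v=0\quad\text{for every insertion }W\text{ on a set containing }v.\tag{B4}$$
In particular, $(1+K_v)^{-1}=1-K_v$.

### 3. Propagation of a local error

Let $\mathcal B(C)$ be the algebra generated by insertions on subsets of $C^+$. Then $W_\tau\in\mathcal B(T)$, and $W_\tau$ commutes with $\mathcal B(C)$ unless $\operatorname{dist}(T,C)\le3$. Put $U_v=(1+K_N)\cdots(1+K_{v+1})$.

**Lemma 5.** *For all $C\subseteq[N]$, $O\in\mathcal B(C)$ and $v$, we have $\|U_vOU_v^{-1}\|\le2^{|C|}\|O\|$.*

*Proof.* Define
$$m_v(c)=3\sum_{u>v}\ \sum_{\substack{\tau\in\mathcal T_u\\ \operatorname{dist}(T,c)\le3}}(2\eta)^{|T|},\qquad h_v(C)=\exp\sum_{c\in C}m_v(c).$$
Each 2-tree occurs at most once in the double sum, because $u=\max T$. A ball of radius three has at most $\Delta^3$ vertices. By Eq. (4),
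$$m_v(c)\le\frac{6\eta\Delta^3}{1-2e\eta\Delta^2}\le\frac{1/2}{1-e/12}<\ln2.$$
It therefore suffices to prove $\|U_vOU_v^{-1}\|\le h_v(C)\|O\|$ for all $C$. We use downward induction on $v$, the case $v=N$ being trivial.

We have $U_{v-1}=U_v(1+K_v)$ and
$$(1+K_v)O(1-K_v)=O+\sum_{\substack{\tau\in\mathcal T_v\\ \operatorname{dist}(T,C)\le3}}[W_\tau,O]\Big(1-\sum_{\tau'\in\mathcal T_v}W_{\tau'}\Big).$$
Apply the induction hypothesis to each term. Enlarging $C$ by a set $T$ multiplies $h_v$ by at most $2^{|T|}$. Equation (4) gives $\sum_{\tau'\in\mathcal T_v}(2\eta)^{|T'|}\le\frac12$. Hence
$$\|U_{v-1}OU_{v-1}^{-1}\|\le h_v(C)\|O\|\Big(1+3\sum_{\substack{\tau\in\mathcal T_v\\ \operatorname{dist}(T,C)\le3}}(2\eta)^{|T|}\Big)\le h_{v-1}(C)\|O\|.\qquad∎$$

### 4. Proof of Proposition 1

For $|T|\le\ell$, define $\hat W_\tau$ by using $\hat M^{S^+}$ in Eqs. (B1) and (B2). Then $\|\hat W_\tau-W_\tau\|\le2^{|T|}\zeta$. Set $\hat W_\tau=0$ for $|T|>\ell$. Put $\hat K_v=\sum_{\tau\in\mathcal T_v}\hat W_\tau$ and output
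$$\hat M=(1+\hat K_N)\cdots(1+\hat K_1)P.$$
Equation (4) and the bound $|S^+|\le k$ give the running time.

By Eq. (B4), $1+\hat K_v=(1+\hat K_v-K_v)(1+K_v)$. Moving all the exact factors to the right and using Eq. (B3),
$$\hat M=(1+Y_N)\cdots(1+Y_1)M,\qquad Y_v=U_v(\hat K_v-K_v)U_v^{-1}.$$
Lemmas 4 and 5, together with $2e\eta\Delta^2\le\theta\le\frac12$, give
$$\|Y_v\|\le\sum_{t=1}^{\ell}(e\Delta^2)^{t-1}4^t\zeta+\sum_{t>\ell}(e\Delta^2)^{t-1}(2\eta)^t\le\frac EN.$$
Since $\|M\|=1$, we conclude that $\|\hat M-M\|\le e^E-1$. ∎

## Appendix C: Proofs of Theorems 1–4

### 1. Theorem 1

We may assume $E\le\frac12$, and hence $\zeta\le\frac12$. Apply Proposition 1 with $\hat M^A=M'^A$. These data are valid estimates for both detectors, so the same model $\hat M$ is within $e^E-1$ of each. Thus $d_{\rm WC}(M,M')\le e^E-1\le2E$. ∎

### 2. Sample complexity

We use the standard shadow estimator [5, 19]. For a shot with input projectors $\psi_j$ and outcome $x$, form the family with $\bigotimes_{j\in A}2(3\psi_j-I)$ in position $x_A$ and zeros elsewhere. It is an unbiased estimate of $M^A$, because $\mathbb E\psi=I/2$ and
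$$\mathbb E\big[\operatorname{tr}(O\psi)\,2(3\psi-I)\big]=O$$
for every one-qubit operator $O$.

For $|A|\le k$, the squared Hilbert–Schmidt norm of this family is at most $20^k$. Also $\|\Psi\|\le\sum_x\|\Psi_x\|_\infty\le2^{k/2}\|\Psi\|_{\rm HS}$. Let $\hat M^A$ be the average over $n$ shots. The variance bound, McDiarmid's inequality and a union bound show that, with probability at least $1-\delta$,
$$\|\hat M^A-M^A\|\le\sqrt{40^k/n}\,\Big(1+\sqrt{2\ln(N^k/\delta)}\Big)\qquad\text{for all }|A|\le k.$$

For a channel, let $\phi_j$ be the observed output projectors. Estimate the unnormalized Choi matrix of $\Phi^A$ by $\bigotimes_{j\in A}2(3\psi_j-I)^{\mathsf T}\otimes(3\phi_j-I)$. Its squared Hilbert–Schmidt norm is at most $100^k$. The diamond norm of a map is at most the trace norm of its Choi matrix, which is at most $2^k$ times the Hilbert–Schmidt norm. The same bound thus holds with 400 in place of 40.

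Choose the least $\ell\ge0$ with $N\theta^{\ell+1}\le\epsilon/8$, and put
$$k=\Delta^2\ell+1,\qquad\zeta=\frac{\epsilon}{8N(80\Delta^2)^\ell}.$$
Then $E\le\epsilon/4$, and $n=O(400^k\,k\,\zeta^{-2}\ln(N/\delta))$ shots give accuracy $\zeta$. For $\Delta\ge2$,
$$400^k\le400e^{6\Delta^2\ell},\qquad k\le e^{\Delta^2\ell},\qquad(80\Delta^2)^{2\ell}\le e^{3\Delta^2\ell}.$$
Minimality of $\ell$ gives $e^{10\Delta^2\ell}\le(8N/\epsilon)^\gamma$. This proves Eq. (3).

### 3. Theorems 2 and 4

Proposition 1 gives error at most $e^{\epsilon/4}-1\le\epsilon/2$. For fixed $\Delta$, it uses polynomially many local estimates and polynomial time. If $\|X-1\|\le\epsilon/2$, then $\|X^{-1}-1\|\le\epsilon$. Applied to Eq. (6), this gives the relative bounds in Theorems 3 and 4.

For Theorem 2(b), choose all parameters for degree $2\Delta$. Consider detectors of the relevant type with error rate at most $p$ and some cross-talk graph of degree at most $\Delta$. Output any such $M'$ whose reductions to at most $k$ qubits are all within $\zeta$ of the estimates. On the event above, $M$ is one such detector.

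The union of the graphs of $M$ and $M'$ is a common cross-talk graph of degree at most $2\Delta$. Theorem 1, with local error $2\zeta$, gives $d_{\rm WC}(M,M')\le2(\epsilon/4+\epsilon/8)<\epsilon$. ∎

### 4. Theorem 3

By Eq. (A5), $\|\hat K_v\|\le\kappa:=10p+\epsilon/(4N)<\frac12$. Each column of $\hat K_v$ has polynomially many nonzero entries, which can be listed efficiently.

Start from the observed string, with $w=1$. For $v=N,\dots,1$, draw $j\ge0$ with probability $(1-\kappa)\kappa^j$, divide $w$ by $1-\kappa$, and repeat the following step $j$ times. Move from the current string $a$ to $b$ with probability $|(\hat K_v)_{ba}|/\kappa$, and multiply $w$ by $-\operatorname{sgn}(\hat K_v)_{ba}$. With the remaining probability, set $w=0$.

This samples the Neumann series of each $(1+\hat K_v)^{-1}$, so $\mathbb E[w\delta_{x'}\mid x]=\hat\Lambda^{-1}\delta_x$. Moreover,
$$|w|\le(1-\kappa)^{-N}\le e^{2\kappa N}\le2e^{20pN}.$$
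If $q$ is the noiseless outcome distribution, the bias is $|\langle f,(\hat\Lambda^{-1}\Lambda-1)q\rangle|\le\epsilon$. ∎

## Appendix D: Proof of Theorem 5

In parts (a) and (b), the detector reports $y\oplus e$, where $y$ is the ideal outcome and $e$ is an independent random string. Definition 1 then only requires that $e_A$ and $e_B$ be independent for separated $A,B$. Unused qubits are read perfectly.

### 1. Locally indistinguishable detectors

Put $D=\lfloor\Delta/8\rfloor\ge\Delta/9$, $H=\lceil\log_2N\rceil$ and $L=\lfloor N/(2D^2H)\rfloor$. Start from the cylindrical square grid $\mathbb Z_L\times[H]$. Replace each site by $D$ vertices, and each edge by a complete bipartite graph.

Place a qubit on each edge of the resulting graph. This uses at most $N$ qubits. Two qubits are adjacent in $G$ when their edges share a vertex, so $G$ has degree less than $8D\le\Delta$. Let *layer $t$* consist of the edges between columns $t$ and $t+1$.

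Give each vertex an independent label, equal to $+1$ or $-1$ with probability $4/D$ each, and $0$ otherwise. In $M$, a qubit is flipped exactly when the product of its two endpoint labels is $+1$. The detector $M'$ is the same, except that on layer 0 the required product is $-1$. Both have cross-talk graph $G$ and error rate $32/D^2\le2600/\Delta^2$.

A set $A$ of fewer than $L$ qubits misses some layer $t$. If $t=0$, the two rules agree on $A$. Otherwise, negate the labels in columns $1,\dots,t$. This preserves their distribution and exchanges the two rules on $A$. Hence $M^A=M'^A$. For large $N$ we have $L>N/(\Delta^2\log_2N)$.

Now use the input $|0^N\rangle$. Test whether the flipped edges contain a cycle with an odd number of edges in layer 0. Under $M'$ this never happens, because along a cycle of flipped edges the label changes sign exactly at layer 0.

Under $M$, call a grid site good if one of its $D$ vertices has label $+1$. Sites are independently bad with probability at most $e^{-4}$. A cycle of good sites winding once around the cylinder yields a cycle that passes the test.

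By planar duality, if there is no such cycle, then a self-avoiding path of bad sites joins the bottom and top rows, with diagonal steps allowed. A union bound over its first $H$ sites bounds this probability by
$$L\,8^He^{-4H}\le N4^{-H}\le1/N.$$
Thus $d_{\rm WC}(M,M')\ge1-1/N$. ∎

### 2. Exponential sample complexity

Put $m=2\lfloor\Delta/6\rfloor\ge\Delta/4$ and $L=\lfloor N/m\rfloor$. Arrange $L$ blocks of $m$ qubits in a line. Join qubits in the same or consecutive blocks, which gives degree less than $3m\le\Delta$.

Exactly one qubit is flipped in each block $t$, at position $(b_t,c_t)\in\{0,1\}\times[m/2]$. For a function $f:[m/2]^L\to\{0,1\}$, let $M_f$ draw these positions uniformly subject to
$$b_1\oplus\cdots\oplus b_L=f(c_1,\dots,c_L).$$
Any $L-1$ positions are independent and uniform, so the error rate is $1/m\le4/\Delta$. Two nonempty separated sets meet no common block and together miss at least one block. Their errors are therefore independent.

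The distance $\|M_f-M_g\|$ is twice the fraction of arguments on which $f$ and $g$ differ. Rounding a successful estimate to the nearest $M_g$ thus recovers $f$ on at least $4/5$ of its arguments.

Choose $f$ uniformly at random, and reveal all $n$ error strings to the learner. This discloses at most $n$ values of $f$, and the others remain independent and uniform. If $n\le\frac14(m/2)^L$, then with probability at least $\frac12$ the guess is wrong on at least $3/8$ of the arguments. Finally, $\frac14(m/2)^L\ge2^{N/\Delta}$ for large $N$. ∎

### 3. Quadratic sample complexity

We use Assouad's method. Put $\alpha=50\epsilon/N$. For $s\in\{\pm1\}^N$, let $M_s$ measure the observable $\cos\alpha\,\sigma^z+s_j\sin\alpha\,\sigma^x$ on qubit $j$. There is no cross-talk, and the error rate $\sin^2(\alpha/2)$ is below $p$ for large $N$.

Suppose that $s$ and $s'$ differ in $h$ positions. Let $O$ and $O'$ be the products of the measured observables on those positions. Then $OO'$ has eigenvalue $e^{2ih\alpha}$, so
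$$\|M_s-M_{s'}\|\ge\|O-O'\|_\infty\ge2\sin(h\alpha).$$
Since $h\alpha\le1$, rounding an $\epsilon$-accurate estimate to the nearest $M_{s'}$ leaves at most $\pi\epsilon/(2\alpha)<0.04N$ wrong signs. With success probability $2/3$, the expected number of wrong signs is below $0.38N$.

Changing one sign amounts to applying $e^{\pm i\alpha\sigma^y}$ to one input qubit. This takes any pure state, including any ancillas, to a state with overlap at least $\cos\alpha$. Conditional on any history, the two outcome distributions of a shot therefore have Bhattacharyya coefficient at least $\cos\alpha$. The full transcripts have coefficient at least $\cos^n\alpha$, so their total variation distance is at most $\sqrt{1-\cos^{2n}\alpha}\le\alpha\sqrt n$.

If $\alpha\sqrt n\le1/5$, each sign of a uniformly random $s$ is guessed wrongly with probability at least $2/5$. This contradicts the bound $0.38N$. Hence $n>N^2/(250\epsilon)^2$. ∎
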